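# The Price of Not Knowing the Norm in Heavy-Tailed Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mean estimation for random vectors with finite covariance, when the error is measured in an arbitrary norm that is available through an oracle. The sub-Gaussian rate at confidence $1-\delta$ is attainable in every norm. However, the best known algorithm for general norms takes time polynomial in $1/\delta$, against $\log(1/\delta)$ in the Euclidean case. We show that this exponential gap cannot be closed: every estimator that makes $Q$ oracle queries misses the sub-Gaussian rate by a factor $\widetilde\Omega(\sqrt{\log(1/\delta)/\log Q})$. The bound is unconditional, holds for every sample size $N\ge\log(1/\delta)$, and needs only polynomial dimension. We also give an estimator that nearly matches it. Thus, up to a factor polynomial in $\log(1/\delta)$, coming within a factor $\lambda$ of the sub-Gaussian rate takes $(1/\delta)^{\widetilde\Theta(1/\lambda^2)}$ queries.

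## 1 Introduction

Heavy-tailed data often permit estimates as accurate as those available for Gaussian data. Most of the algorithmic work on this phenomenon concerns the Euclidean norm, but applications call for many others. Covariance matrices are compared in the spectral norm, and a learner needs its risk estimates to be uniformly accurate over a class of losses. Often the only usable description of such a norm is a routine that optimizes over its dual ball. It is therefore natural to ask for one efficient estimator that works with any such routine.

Let $X_1,\dots,X_N$ be independent copies of $X\in\mathbb R^d$, with mean $\mu$ and empirical mean $\bar X$. For a norm with dual unit ball $\mathcal B^\circ$, the *sub-Gaussian rate* is
$$
r_\delta=S+W\sqrt{\log(1/\delta)},\qquad S=\mathbb E\|\bar X-\mu\|,\qquad W^2=\frac1N\sup_{v\in\mathcal B^\circ}\operatorname{Var}\langle v,X\rangle. \tag{1}
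$$
For Gaussian data, the empirical mean has error $O(r_\delta)$ with probability $1-\delta$, and it does not use the norm at all. Under a finite covariance alone, the same rate is attained by estimators that depend on the norm.

How much must an estimator learn about the norm? Cherapanamjeri et al. (2020) attain (1) with an oracle in time $\mathrm{poly}(N,d,1/\delta)$. This is exponential in $\log(1/\delta)$, which may be of the order of $N$. To our knowledge, it has remained open whether time $\mathrm{poly}(N,d,\log(1/\delta))$ suffices.

We answer this question in the negative and determine the trade-off between queries and accuracy. Our contributions are as follows.

- We prove that an estimator with $Q$ queries and unlimited computation loses a factor $\widetilde\Omega(\sqrt{\log(1/\delta)/\log Q})$ relative to (1). In particular, the sub-Gaussian rate requires $(1/\delta)^{\Omega(1)}$ queries.
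- For every $1\le s\le\log(1/\delta)$, we give an estimator with error $O\big(S\sqrt{\log(1/\delta)/s}+W\sqrt{\log(1/\delta)}\big)$. It makes $O(e^s\log^4(1/\delta))$ queries, whatever the dimension.
- We deduce the query complexity of every approximation factor $\lambda$, up to a factor $O(\log^3\lambda)$ in the exponent and a prefactor polynomial in $\log(1/\delta)$.

## 2 Related Work

Sub-Gaussian estimation of a real mean is studied by Catoni (2012) and Devroye et al. (2016). Lugosi and Mendelson (2019a) solve the Euclidean problem, and Lugosi and Mendelson (2019b) treat general norms with an additional Gaussian width term. The form (1) is attained by Cherapanamjeri et al. (2020) and Depersin and Lecué (2022), who write $S$ as an equivalent Rademacher average. Recent work on other aspects of non-Euclidean estimation includes Bartl and Mendelson (2026) and Aden-Ali et al. (2026).

Hopkins (2020) gives the first polynomial-time Euclidean estimator, and Cherapanamjeri et al. (2019) give a faster one. In general norms, the efficient methods are metric and geometric medians of means (Nemirovski and Yudin, 1983; Minsker, 2015; Hsu and Sabato, 2016), whose guarantees fall short of (1). The filters of Steinhardt et al. (2018) apply when quadratic forms can be approximately maximized over the dual ball. We follow Diakonikolas et al. (2020) in using a large well-behaved subset of the data, and Hopkins et al. (2020) and Zhu et al. (2022) in treating filtering as regret minimization.

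Our arguments also draw on oracle complexity in convex geometry, where hiding a direction is a standard way to prove lower bounds (Brieden et al., 2001; Bhattiprolu et al., 2021). Khot and Naor (2008) use random sign queries to approximate the $\ell_1$ diameter of a convex body. The new difficulty in our setting is that the sample is correlated with the hidden direction, so an estimator can use the sample to aim its queries.

## 3 Preliminaries

### 3.1 Notation

We write $[n]=\{1,\dots,n\}$, and $\odot$ denotes the coordinatewise product. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $a\lesssim b$ means $a\le Cb$. A tilde over $\Omega$ or $\Theta$ hides powers of the logarithm of its argument. Throughout,
$$k=\log(1/\delta)\ge1 .$$

### 3.2 Norm Oracles

An *oracle* for a norm with unit ball $\mathcal B$ and dual ball $\mathcal B^\circ$ answers two kinds of queries.

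- A *primal query* $y\in\mathbb R^d$ returns a maximizer of $\langle v,y\rangle$ over $v\in\mathcal B^\circ$.
- A *dual query* $v\in\mathbb R^d$ returns a maximizer of $\langle v,y\rangle$ over $y\in\mathcal B$.

These answers give the exact values of the norm and its dual. They also implement membership, separation and linear optimization for both balls. Our lower bound permits both kinds of queries, while our algorithm needs only primal ones.

### 3.3 Problem Setup

A *$Q$-query estimator* receives $\delta$, the sample and an independent random seed. It makes at most $Q$ adaptive queries and outputs $\hat\mu\in\mathbb R^d$. Its other computations may be arbitrary measurable maps. We call it *$\lambda$-accurate* if
$$\Pr\big(\|\hat\mu-\mu\|\le\lambda r_\delta\big)\ge1-\delta$$
for every norm on $\mathbb R^d$, every oracle for that norm, and every distribution with finite covariance. Each norm is thus judged against its own rate.

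## 4 Accuracy and Query Cost

We begin with the lower bound.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds. Let $Q\ge0$ be an integer and put $x=k/\log(Q+3)$. Suppose that $x\ge C$, $N\ge k$ and $d\ge N^C$. For every $Q$-query estimator there are a norm on $\mathbb R^d$, an oracle for it, and a distribution with finite covariance such that*
$$
\Pr\left(\|\hat\mu-\mu\|>c\,\frac{\sqrt x}{\log^{3/2}x}\;r_\delta\right)>\delta .
$$
*The norm satisfies $d^{-1/2}\|y\|_2\le\|y\|\le\|y\|_2$.*

Appendix A contains the proof.

**Consequences.** Take $d=\lceil N^C\rceil$. An estimator that runs in time $\mathrm{poly}(N,d)$ then has $\log(Q+3)=O(\log N)$, and so loses a factor $\widetilde\Omega(\sqrt{k/\log N})$. This is unbounded as soon as $\delta=N^{-\omega(1)}$. The case $Q=0$ shows that no estimator can ignore the norm and be sub-Gaussian in all norms.

**The hard instance.** The norm is the maximum of a known norm and the absolute value of one hidden linear functional. A small fraction of the observations are shifted in the hidden direction. With probability exceeding $\delta$, the sample has far more of them than expected, which biases the empirical mean. An accurate estimate must then differ from the empirical mean by a vector on which the hidden functional exceeds the known norm. We show that no such vector can be found.

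Two features of the distribution make this possible. Each observation is supported on a sparse random set of coordinates, so its length in the known norm masks its shift. The observations also share an unknown Gaussian center, so the estimator cannot separate the noise from the mean.

## 5 Algorithm

Our estimator, Random-Sign Reweighting (`RSR`), is given in Algorithm 1. It has a budget parameter $s\in[1,k]$ and uses
$$\eta=1600^{-2},\qquad n=\lceil4k/\eta^2\rceil,\qquad L=\lceil e^s\rceil,\qquad T=n^4 .$$
We have not optimized the constants.

**Algorithm 1** (`RSR`).

1. Form the means $Z_1,\dots,Z_n$ of $n$ disjoint blocks of $\lfloor N/n\rfloor$ observations.
2. Among the closed balls that are centered at a block mean and contain at least $(1-\eta)n$ block means, choose one of least radius $D$. Let $I$ index the block means in it. If $D=0$, return its center.
3. Let $\mathcal W=\{w\in[0,1]^I:\sum_jw_j\ge n/2\}$ and $w^1=\mathbf 1$.
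4. For $t=1,\dots,T$:
   - Set $\nu_t=\sum_jw^t_jZ_j\big/\sum_jw^t_j$.
   - Draw fresh independent uniform vectors $\varepsilon^1,\dots,\varepsilon^L\in\{\pm1\}^I$, and query each $y_l=\sum_j\varepsilon^l_jw^t_j(Z_j-\nu_t)$.
   - Let $l_t$ maximize $\|y_l\|$, and let $v_t$ be the answer to $y_{l_t}$.
   - Set $g^t_j=\varepsilon^{l_t}_j\langle v_t,Z_j-\nu_t\rangle$ for $j\in I$.
   - Let $w^{t+1}$ be the Euclidean projection of $w^t-g^t/(2D\sqrt T)$ onto $\mathcal W$.
5. Return $\hat\mu=T^{-1}\sum_t\nu_t$.

Step 2 only bounds the size of the updates. In step 4, a biased weighted mean makes some of the signed sums unusually long, and the update moves the weights so as to shorten the longest one. The algorithm knows neither $S$ nor $W$.

## 6 Main Results

**Theorem 2.** *Let $1\le s\le k$ and $N\ge Ck$. Algorithm 1 makes $O(k^4e^s)$ primal queries and $e^s\,\mathrm{poly}(N,d)$ arithmetic operations. For every norm and every distribution with finite covariance, with probability at least $1-\delta$,*
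$$
\|\hat\mu-\mu\|\le C\Big(S\sqrt{k/s}+W\sqrt k\Big). \tag{2}
$$
*This remains true if an adversary replaces up to $k$ observations before the algorithm is run.*

Appendix B contains the proof. The two theorems together give the query complexity.

**Corollary 3.** *Let $\lambda\ge C$, $N\ge Ck$ and $d\ge N^C$. The least number $Q(\lambda)$ of queries of a $\lambda$-accurate estimator satisfies*
$$
(1/\delta)^{c/(\lambda^2\log^3\lambda)}-3\;\le\;Q(\lambda)\;\le\;Ck^4\,(1/\delta)^{C/\lambda^2}.
$$

*Proof.* By Theorem 1, $\lambda$-accuracy forces $k/\log(Q+3)\lesssim\lambda^2\log^3\lambda$. For the upper bound, the right side of (2) is at most $C\sqrt{k/s}\,r_\delta$, so we take $s=\max\{1,C^2k/\lambda^2\}$. ∎

**Comparison with the lower bound.** Once $Q\ge Ck^5$, we may take $s$ of order $\min\{k,\log Q\}$. For $x=k/\log(Q+3)\ge C$, the best accuracy factor therefore lies between $c\sqrt x/\log^{3/2}x$ and $C\sqrt x$.

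**Comparison with earlier estimators.**

- Cherapanamjeri et al. (2020, Theorem 6.1) attain $O(r_\delta)$ in time $\mathrm{poly}(N,d,1/\delta)$, using separation over the dual ball. Theorem 1 shows that a power of $1/\delta$ is necessary in that model. Theorem 2 shows that, with primal queries, any fixed positive power suffices.
- The metric median of means guarantees the error of a single block mean, which can be of order $k\,r_\delta$. An example is the uniform law on $\{\pm e_1,\dots,\pm e_d\}$ with the supremum norm and $d\ge N^3$. In polynomial time, Theorem 2 reduces the worst-case factor to $O(1+\sqrt{k/\log N})$.
- `RSR` queries only linear combinations of the observations and returns a convex combination of them. For a finite class of losses, let $X$ list the losses on a random example and use the supremum norm. A query then amounts to two calls to empirical risk minimization with signed weights. Minimizing the reweighted empirical risk gives excess risk at most twice (2), and the number of calls does not depend on the size of the class.

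**Technical highlights.** Existing filters look for a direction in which the data are unusually spread out. An oracle may never reveal such a direction. We instead track the longest of $e^s$ random signed sums. A bias of size $e$ contributes order $e\sqrt{ns/\eta}$ to this statistic through the outlying blocks, but only order $e\sqrt{ns}$ through miscentering of the other blocks. For a small constant $\eta$, the difference drives the weights toward an accurate mean.

## 7 Conclusion

Under oracle access to the norm, sub-Gaussian mean estimation requires a number of queries polynomial in $1/\delta$. With $Q$ queries, the loss in accuracy is of order $\sqrt{\log(1/\delta)/\log Q}$, up to a power of the logarithm of this ratio. Removing that last factor remains open. Our lower bound concerns oracle access, and it does not exclude efficient estimators for a particular explicit norm such as the spectral norm.

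## Appendix A. Proof of Theorem 1

### A.1 The Construction

Put $s=\log(Q+3)\ge1$, so that $x=k/s$. By increasing $C$ we may assume that $x$, and hence $N\ge k\ge x$, is as large as needed. Define
$$
\ell=\log x,\quad M=\frac{x}{8\ell},\quad J=\min\{N,kx\},\quad p=\frac JN,\quad \alpha=\frac MJ,\quad \rho=s\alpha,
$$
$$
h=\lceil\rho d\rceil,\qquad \gamma=d^{-1/3},\qquad \tau=\frac1{100s},\qquad \kappa=\frac{\tau}{\gamma\alpha d}.
$$
Since $k\le J\le kx$, we have
$$
J\rho=sM=\frac k{8\ell},\qquad x^{-2}\le\rho\le1,\qquad \frac1N\le\alpha\le1,\qquad 2\ell\le M\le N,\qquad h\le2\rho d .
$$

Call a quantity *negligible* if it is at most $c_1N^{c_2}d^{-c_3}$ for absolute constants $c_i>0$. Finitely many such bounds occur, so the condition $d\ge N^C$ makes each of them at most $N^{-5}$. The quantities $\gamma$, $h^{-1/2}$ and $\kappa\sqrt d=\tau\alpha^{-1}d^{-1/6}$ are negligible. They remain so after multiplication by fixed powers of $N$ and $\log d$.

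**The norms.** For $u\in\mathbb R^d$, let
$$
\|y\|_\circ=\max_{H\subseteq[d],\,|H|=h}\Big(\frac1h\sum_{j\in H}y_j^2\Big)^{1/2},\qquad \|y\|_u=\max\big\{\|y\|_\circ,\ \kappa|\langle u,y\rangle|\big\}.
$$
Then $d^{-1/2}\|y\|_2\le\|y\|_\circ\le h^{-1/2}\|y\|_2$. Splitting off the $h$ largest coordinates shows that
$$
\|y\|_\circ\le1\quad\Longrightarrow\quad y=y'+y''\ \text{ with }\ \|y'\|_\infty\le1,\ \ \|y''\|_2^2\le h. \tag{3}
$$
Let $q=2\ell$. We have $\|y\|_\circ^q\le h^{-1}\sum_j|y_j|^q$ and $\rho^{-1/q}\le e$. Hence a random vector with identically distributed coordinates satisfies
$$
\mathbb E\|y\|_\circ\le e\,\|y_1\|_{L_q}. \tag{4}
$$

**The distributions.** Given $\theta,u\in\mathbb R^d$ and $\beta\in[0,1]$, let
$$X=A\,\xi\odot(\theta+\gamma Bu+g).$$
Here $A\sim\mathrm{Ber}(p)$. Given $A=1$, we draw $B\sim\mathrm{Ber}(\beta)$, and otherwise $B=0$. The coordinates of $\xi$ are independent $\mathrm{Ber}(\alpha)$ variables, and $g\sim\mathcal N(0,I_d)$. The three objects $(A,B)$, $\xi$ and $g$ are independent.

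The instance indexed by $(\theta,u)$ consists of the norm $\|\cdot\|_u$ and this distribution with $\beta=\rho/x$. The symbols $\mu,S,W,r_\delta$ always refer to that instance. In particular,
$$N\mu=M(\theta+\gamma\rho u/x).$$

Let $\mathbb P$ be the joint law in which $\theta,u$ are independent standard Gaussian vectors and the sample is drawn from their instance. Let $\widetilde{\mathbb P}$ be the same law, except that the sample is drawn with $\beta=\rho$. Both laws include the latent variables and the estimator's seed. They differ only in the law of each $B_i$ given $A_i=1$, so
$$
\mathrm{KL}(\widetilde{\mathbb P}\,\|\,\mathbb P)=J\cdot\mathrm{KL}\big(\mathrm{Ber}(\rho)\,\|\,\mathrm{Ber}(\rho/x)\big)\le J\rho\log x=k/8. \tag{5}
$$
We write $\Delta=N(\bar X-\mu)$ and $I_j=\{i:A_i\xi_{ij}=1\}$.

### A.2 Two Lemmas

The first lemma says that the rate $r_\delta$ is small, while under $\widetilde{\mathbb P}$ the empirical mean is strongly biased along $u$.

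**Lemma 4.** *There is a set $\mathcal T$ of pairs $(\theta,u)$ on which $Nr_\delta\lesssim\ell\sqrt M$ and $\|\cdot\|_u\le\|\cdot\|_2$. Moreover, with $\widetilde{\mathbb P}$-probability at least $0.85$,*
$$(\theta,u)\in\mathcal T,\qquad \|\Delta\|_\circ\le C\ell\sqrt M,\qquad \kappa\langle u,\Delta\rangle\ge M/200 .$$

*Proof.* Let $n_j=|I_j|\sim\mathrm{Bin}(N,M/N)$. Then
$$
\Delta_j=(n_j-M)\theta_j+\sum_{i\in I_j}g_{ij}+\gamma u_j\Big(\sum_{i\in I_j}B_i-\frac{M\rho}x\Big).
$$
As $q\le M$, Bernstein's inequality gives $\|n_j-M\|_{L_q}\lesssim\sqrt{qM}$. The $L_q$ norms of the three terms are therefore $O(q\sqrt M)$, $O(\sqrt{qM})$ and negligible. By (4), the expectation of $\|\Delta\|_\circ$ is $O(\ell\sqrt M)$ under both $\mathbb P$ and $\widetilde{\mathbb P}$. In the same way, $\mathbb E\|\theta\|_\circ\lesssim\sqrt\ell$.

Let $\mathcal T$ be the set of pairs satisfying
$$
\|\theta\|_\infty,\|u\|_\infty\le2\sqrt{\log d},\qquad 0.9d\le\|u\|_2^2\le1.1d,\qquad |\langle u,\theta\rangle|\le\sqrt d\log d,
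$$
$$
\|\theta\|_\circ\le C\sqrt\ell,\qquad \mathbb E_{\mathbb P}\big[\|\Delta\|_\circ\mid\theta,u\big]\le C\ell\sqrt M .
$$
For large $C$, Gaussian tail bounds and Markov's inequality give $\mathcal T$ probability at least $0.95$. Markov's inequality also gives $\|\Delta\|_\circ\le C\ell\sqrt M$ with $\widetilde{\mathbb P}$-probability at least $0.95$.

Fix $(\theta,u)\in\mathcal T$. Given $(A,B)$, the vector $X$ has independent coordinates and mean $\alpha(A\theta+\gamma Bu)$. The law of total variance yields, for every $v$ and $\beta$,
$$
N\operatorname{Var}\langle v,X\rangle\le M(1+16\log d)\|v\|_2^2+\frac{2M}k\langle v,\theta\rangle^2+2J\beta\,(\gamma\alpha)^2\langle v,u\rangle^2. \tag{6}
$$
For the middle term we used $Np(1-p)\alpha^2=(1-p)M^2/J$. This is zero if $J=N$, and at most $M^2/(kx)\le M/k$ otherwise.

We have $\|y\|_u\le\Lambda\|y\|_2$, where $\Lambda=\max\{h^{-1/2},\kappa\|u\|_2\}$ is negligible. Every $v$ in the dual ball of $\|\cdot\|_u$ therefore satisfies
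$$
\|v\|_2\le\Lambda,\qquad |\langle v,\theta\rangle|\le\|\theta\|_u\lesssim\sqrt\ell,\qquad \gamma\alpha|\langle v,u\rangle|\le\gamma\alpha\|u\|_u\le1.1\tau .
$$
For $\beta=\rho/x$ we have $J\beta\tau^2\le M/k$, so (6) gives $(NW)^2\lesssim\ell M/k$. The vector $\kappa u$ lies in the dual ball, and hence
$$NS\le\mathbb E_{\mathbb P}\big[\|\Delta\|_\circ\mid\theta,u\big]+NW .$$
Together these bounds prove $Nr_\delta\lesssim\ell\sqrt M$.

Finally, under $\widetilde{\mathbb P}$ the conditional mean of $\kappa\langle u,\Delta\rangle$ is
$$
\kappa M\gamma\rho\,(1-1/x)\|u\|_2^2=\frac M{100}(1-1/x)\frac{\|u\|_2^2}d\ge0.008M .
$$
Apply (6) with $v=\kappa u$ and $\beta=\rho$. Its first two terms are negligible, so the conditional variance is at most $3sM\tau^2\le M$. By Chebyshev's inequality, $\kappa\langle u,\Delta\rangle<M/200$ has conditional probability $O(1/M)$, which is at most $0.05$. ∎

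The second lemma says that the sample does not help to find a vector on which the hidden functional is active.

**Lemma 5.** *Let $y_1,\dots,y_{Q+1}$ be measurable functions of the sample and the seed, with $\|y_l\|_\circ\le1$. Then*
$$\widetilde{\mathbb P}\Big(\max_l\kappa|\langle u,y_l\rangle|\ge1\Big)\le0.05 .$$

*Proof.* **Step 1: generating $u$ after the sample.** Condition on all the variables $A_i,B_i,\xi_i$, and integrate out $\theta$. The coordinates $j\in[d]$ are then independent. Write
$$X^j=(X_{ij})_{i\in I_j},\qquad b_j=(B_i)_{i\in I_j},\qquad K_j=I+\mathbf 1\mathbf 1^\top\in\mathbb R^{I_j\times I_j}.$$
Under $\widetilde{\mathbb P}$, we have $u_j\sim\mathcal N(0,1)$ and $X^j\mid u_j\sim\mathcal N(\gamma u_jb_j,K_j)$.

Define a law $\mathbb Q$ with the same distribution of the $A_i,B_i,\xi_i$ and the seed, but with
$$
X^j\sim\mathcal N(0,K_j),\qquad u_j=\gamma z_j+\zeta_j,\qquad z_j=b_j^\top K_j^{-1}X^j,
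$$
where $\zeta$ is an independent standard Gaussian vector. Put $\omega_j=b_j^\top K_j^{-1}b_j\le N$. Expanding the two Gaussian densities shows that the log-likelihood ratio in coordinate $j$ is
$$\tfrac12\gamma^2\big(z_j^2-\omega_ju_j^2\big).$$
Under $\widetilde{\mathbb P}$ we have $\mathbb Ez_j^2=\omega_j+\gamma^2\omega_j^2$, so this ratio has expectation $\gamma^4\omega_j^2/2$. The total divergence is at most $d\gamma^4N^2/2$, which is negligible. By Pinsker's inequality, it suffices to bound the probability by $0.02$ under $\mathbb Q$.

**Step 2: the residual matrix.** Let $R\in\mathbb R^{N\times d}$ have $j$th column $R^j$ equal to $K_j^{-1}X^j$ on $I_j$ and zero elsewhere. With $\mathbf B=(B_i)_{i\le N}$, the definition of $\mathbb Q$ reads
$$u=\gamma R^\top\mathbf B+\zeta .$$
Given $I_j$, the nonzero part of $R^j$ is a centered Gaussian vector with covariance $K_j^{-1}\preceq I$. Also $\mathbf 1^\top K_j^{-1}\mathbf 1=|I_j|/(1+|I_j|)\le1$. Hence, given $(A_i)_{i\le N}$, the columns are independent and identically distributed, and
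$$
\mathbb E(\mathbf 1^\top R^j)^2\le1,\qquad \mathbb E\,R^j(R^j)^\top\preceq\alpha I,\qquad \mathbb E|R_{ij}|\le\alpha .
$$

Each of the variables $(\mathbf 1^\top R^j)^2$, $R_{ij}R_{i'j}$ and $|R_{ij}|$ has conditional variance at most $3$. By Chebyshev's inequality and a union bound, all their averages over $j$ are within $d^{-1/4}$ of their conditional means, except with negligible probability. On that event,
$$
\|R^\top\mathbf 1\|_2^2\le2d,\qquad \|R\|_{\mathrm{op}}^2\le2\alpha d,\qquad \max_i\sum_j|R_{ij}|\le2\alpha d. \tag{7}
$$

**Step 3: one vector.** Condition on the $A_i$, the $\xi_i$, the sample and the seed, and assume (7). This fixes $R$ and every $y_l$. Under $\mathbb Q$, the variables $B_i$ with $A_i=1$ are still independent $\mathrm{Ber}(\rho)$ variables, and $\zeta$ is still standard Gaussian. The rows of $R$ with $A_i=0$ vanish.

Take $y=y_l=y'+y''$ as in (3), and set $a'=\frac\tau{\alpha d}Ry'$ and $a''=\frac\tau{\alpha d}Ry''$. Then
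$$
\kappa\langle u,y\rangle=\frac{\rho\tau}{\alpha d}\langle R^\top\mathbf 1,y\rangle+\sum_i(B_i-\rho)a_i'+\sum_i(B_i-\rho)a_i''+\kappa\langle\zeta,y\rangle .
$$
Since $\|y\|_2^2\le d$, the first term has absolute value at most $\sqrt2\,s\tau<1/4$. By (3) and (7),
$$
\|a'\|_\infty\le2\tau=\frac1{50s},\qquad \rho\|a'\|_2^2\le2s\tau^2=\frac1{5000s},\qquad \|a''\|_2^2\le4s\tau^2=\frac1{2500s}.
$$
The last term is Gaussian with variance at most $\kappa^2d$, which is negligible.

Apply Bernstein's inequality to the second term, Hoeffding's inequality to the third, and the Gaussian tail bound to the fourth. Each has absolute value at least $1/4$ with probability at most $2e^{-16s}$. A union bound over $l$ gives $6(Q+1)e^{-16s}<0.01$. ∎

### A.3 Completing the Proof

Fix a measurable oracle $\mathcal O_\circ$ for $\|\cdot\|_\circ$. Let $\mathcal O_u$ be an oracle for $\|\cdot\|_u$, measurable in $u$, that returns the answer of $\mathcal O_\circ$ whenever that answer is valid.

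Run the estimator with $\mathcal O_\circ$, and call its output $\hat\mu_\circ$. We associate with this run at most $Q+1$ vectors, using the convention $0/0=0$:

- for each primal query $y$, the vector $y/\|y\|_\circ$;
- for each dual query, its answer;
- the vector $(\hat\mu_\circ-\bar X)/\|\hat\mu_\circ-\bar X\|_\circ$.

These depend only on the sample and the seed, so Lemma 5 applies. Suppose that $\kappa|\langle u,y\rangle|<1$ for all of them.

Every answer is then valid for $\|\cdot\|_u$. For a primal query, the two norms agree at the query, and the dual ball of $\|\cdot\|_u$ contains that of $\|\cdot\|_\circ$. For a dual query, the answer lies in the smaller unit ball and so remains a maximizer. The run with $\mathcal O_u$ is therefore identical, and its output is $\hat\mu=\hat\mu_\circ$.

The last vector gives $\kappa|\langle u,\bar X-\hat\mu\rangle|\le\|\bar X-\hat\mu\|_\circ$. On the event of Lemma 4, it follows that
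$$
\frac M{200}\le\kappa\langle u,\Delta\rangle\le N\|\bar X-\hat\mu\|_\circ+N\|\hat\mu-\mu\|_u\le C\ell\sqrt M+2N\|\hat\mu-\mu\|_u .
$$
For large $x$ we have $C\ell\sqrt M\le M/400$. Thus the event
$$E=\big\{(\theta,u)\in\mathcal T,\ \ N\|\hat\mu-\mu\|_u\ge M/800\big\}$$
has $\widetilde{\mathbb P}(E)\ge1/2$.

By data processing, $\mathrm{KL}(\widetilde{\mathbb P}\|\mathbb P)\ge\widetilde{\mathbb P}(E)\log(1/\mathbb P(E))-\log2$. Together with (5), this gives
$$\mathbb P(E)\ge\tfrac14e^{-k/4}>\delta .$$
Hence some fixed $(\theta,u)\in\mathcal T$ has $\mathbb P(E\mid\theta,u)>\delta$. For that instance $Nr_\delta\lesssim\ell\sqrt M$, so on $E$
$$
\|\hat\mu-\mu\|_u>c\,\frac{\sqrt M}{\ell}\,r_\delta=\frac{c}{\sqrt8}\cdot\frac{\sqrt x}{\log^{3/2}x}\,r_\delta. \qquad∎
$$

## Appendix B. Proof of Theorem 2

The algorithm makes at most $n^2+TL=O(k^4e^s)$ queries, and the bound on arithmetic operations is immediate. If $W=0$, all uncorrupted block means equal $\mu$ and step 2 returns $\mu$. We therefore assume $W>0$. The standard concentration, symmetrization and contraction inequalities used below can be found in Boucheron et al. (2013).

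### B.1 Two Lemmas

Write $Y_j=Z_j-\mu$. For $G\subseteq[n]$, define
$$
\Phi_1(G)=\sup_{v\in\mathcal B^\circ}\sum_{j\in G}|\langle v,Y_j\rangle|,\qquad \Phi_2(G)=\mathbb E_\varepsilon\max_{l\le L}\Big\|\sum_{j\in G}\varepsilon^l_jY_j\Big\| .
$$
Both are nondecreasing in $G$, the second by Jensen's inequality.

**Lemma 6.** *There are deterministic numbers*
$$\Gamma_1\lesssim n(S+W\sqrt n),\qquad \Gamma_2\lesssim n(S+W\sqrt s)$$
*such that, with probability at least $1-\delta/2$, some set $G_0$ of at least $(1-\eta)n$ blocks has $\Phi_1(G_0)\le\Gamma_1$ and $\Phi_2(G_0)\le\Gamma_2$.*

*Proof.* First consider the uncorrupted sample. Each block has at least $N/(2n)$ observations. By symmetrization and Jensen's inequality,
$$
\mathcal R:=\mathbb E\Big\|\sum_{j\le n}\varepsilon_jY_j\Big\|\le4nS,\qquad\text{and}\qquad \sup_{v\in\mathcal B^\circ}\mathbb E\langle v,Y_j\rangle^2\le\sigma^2:=2nW^2 .
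$$
For $b\ge0$, let $\psi_b(z)=(|z|-b)_+$. Symmetrization and contraction give
$$
\mathbb E\sup_v\sum_j\psi_b(\langle v,Y_j\rangle)\le2\mathcal R+n\sup_v\mathbb E\psi_b(\langle v,Y_1\rangle). \tag{8}
$$
Taking $b=0$ yields $\mathbb E\Phi_1([n])\le2\mathcal R+n\sigma$.

Now take $b=\sigma\sqrt{n/s}$, and let $\phi_b$ denote clipping to $[-b,b]$. Since $\psi_b(z)\le z^2/(4b)$, the right side of (8) is at most $2\mathcal R+\sigma\sqrt{ns}$. Set
$$V_l=\sup_v\sum_j\varepsilon^l_j\phi_b(\langle v,Y_j\rangle).$$
Contraction gives $\mathbb EV_l\le\mathcal R$. The summands are independent, identically distributed and centered, with absolute value at most $b$ and variance at most $\sigma^2$. For such suprema, the inequality of Bousquet (2002) gives
$$
\Pr\Big(V_l>2\mathbb EV_l+\sigma\sqrt{2nz}+\tfrac43bz\Big)\le e^{-z}\qquad(z>0).
$$
A union bound over $l$ and integration yield $\mathbb E\max_lV_l\lesssim\mathcal R+\sigma\sqrt{ns}$. Since $|z-\phi_b(z)|=\psi_b(z)$, we conclude that $\mathbb E\Phi_2([n])\lesssim\mathcal R+\sigma\sqrt{ns}$.

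Let $\Gamma_i=4\,\mathbb E\Phi_i([n])$. Let $\mathcal A$ be the set of $n$-tuples for which $\Phi_i([n])\le\Gamma_i$ for $i=1,2$. By Markov's inequality, $\mathcal A$ has probability at least $1/2$.

Let $H$ be the Hamming distance from $(Y_1,\dots,Y_n)$ to $\mathcal A$. Since $\Pr(H=0)\ge1/2$, the bounded differences inequality gives $\mathbb EH\le\sqrt{(n\log2)/2}$. A second application shows that, with probability at least $1-\delta/2$,
$$H\le\mathbb EH+\sqrt{nk}\le1.6\sqrt{nk}\le0.8\,\eta n .$$
Take the indices on which the sample agrees with a nearest tuple of $\mathcal A$, and remove the at most $k\le0.2\,\eta n$ corrupted blocks. By monotonicity, the remaining set $G_0$ has the stated properties. ∎

The next lemma is a form of the lower tail estimate for Rademacher sums of Montgomery-Smith (1990). We include a proof to fix the constant.

**Lemma 7.** *Let $m\ge s$, $a\in\mathbb R^I$ and $O\subseteq I$ with $|O|\le m$. Then*
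$$
\mathbb E\max_{l\le L}|\langle\varepsilon^l,a\rangle|\ge\frac1{100}\sqrt{\frac sm}\sum_{j\in O}|a_j| .
$$

*Proof.* By Jensen's inequality we may assume that $a$ vanishes outside $O$. Split $O$ into $\lceil s/3\rceil$ parts $P$, possibly empty, each of size at most $4m/s$. By the Paley–Zygmund inequality and symmetry,
$$\Pr\Big(\sum_{j\in P}\varepsilon_ja_j\ge\tfrac12\|a_P\|_2\Big)\ge\frac3{32}\ge e^{-3}.$$
These events are independent. So with probability at least $e^{-s-3}$,
$$\langle\varepsilon,a\rangle\ge\frac12\sum_P\|a_P\|_2\ge\frac14\sqrt{\frac sm}\,\|a\|_1 .$$
At least one of $L\ge e^s$ draws has this property with probability at least $1-\exp(-e^{-3})\ge1/25$. ∎

### B.2 Controlling One Iteration

Fix a sample on the event of Lemma 6. Any two block means indexed by $G_0$ are within distance $\Gamma_1$, so $D\le\Gamma_1$. Put $G=G_0\cap I$ and $O=I\setminus G$. Then
$$|O|\le\eta n,\qquad |G|\ge(1-2\eta)n,\qquad \mathbf 1_G\in\mathcal W .$$
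If $D=0$, all block means in $G$ equal the output. In that case $|G|\,\|\hat\mu-\mu\|\le\Gamma_1$, and (2) follows. We now assume $D>0$.

Let $e_t=\|\nu_t-\mu\|$ and $F_t=\langle g^t,w^t-\mathbf 1_G\rangle$. Let $\mathbb E_t$ denote expectation over the signs of iteration $t$, given the past. We claim that
$$
\mathbb E_tF_t\ge\sqrt{ns}\,e_t-16\,\Gamma_1\sqrt{s/n}-\Gamma_2. \tag{9}
$$

Choose $v\in\mathcal B^\circ$ with $\langle v,\nu_t-\mu\rangle=e_t$, and put $a_j=w^t_j\langle v,Z_j-\nu_t\rangle$. These numbers sum to zero over $I$. Since $\sum_{j\in G}w^t_j\ge n/2-\eta n\ge n/4$,
$$
\sum_{j\in O}a_j=e_t\sum_{j\in G}w^t_j-\sum_{j\in G}w^t_j\langle v,Y_j\rangle\ge\frac n4e_t-\Gamma_1 .
$$
Moreover, $\langle g^t,w^t\rangle=\max_l\|y_l\|\ge\max_l|\langle\varepsilon^l,a\rangle|$. Lemma 7 with $m=\eta n\ge s$ therefore gives
$$
\mathbb E_t\langle g^t,w^t\rangle\ge16\sqrt{\frac sn}\Big(\frac n4e_t-\Gamma_1\Big). \tag{10}
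$$

On the other hand,
$$
\langle g^t,\mathbf 1_G\rangle\le\max_l\Big\|\sum_{j\in G}\varepsilon^l_jY_j\Big\|+e_t\max_l\Big|\sum_{j\in G}\varepsilon^l_j\Big| .
$$
The set $G$ depends only on the sample, and $e_t$ is determined before the signs are drawn. Thus
$$
\mathbb E_t\langle g^t,\mathbf 1_G\rangle\le\Gamma_2+e_t\sqrt{2n\log(2L)}\le\Gamma_2+3\sqrt{ns}\,e_t. \tag{11}
$$
Subtracting (11) from (10) proves (9).

### B.3 Completing the Proof

The point $\nu_t$ and all $Z_j$ with $j\in I$ lie in one ball of radius $D$. Hence $\|g^t\|_\infty\le2D$ and $|F_t|\le2nD$.

Projected gradient descent with step $\beta$ has regret at most $\|w^1-w\|_2^2/(2\beta)+(\beta/2)\sum_t\|g^t\|_2^2$ against every $w\in\mathcal W$ (Zinkevich, 2003). With $\beta=1/(2D\sqrt T)$ and $w=\mathbf 1_G$, this gives
$$\sum_tF_t\le2nD\sqrt T .$$
By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$ over the signs,
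$$\sum_t\mathbb E_tF_t\le\sum_tF_t+4nD\sqrt{Tk}.$$
Since $T=n^4$, $k\le n$ and $D\le\Gamma_1$, we obtain $T^{-1}\sum_t\mathbb E_tF_t\le6\Gamma_1/\sqrt n$.

Averaging (9) over $t$ and using convexity of the norm,
$$
\|\hat\mu-\mu\|\le\frac1T\sum_te_t\le\frac{22\,\Gamma_1}n+\frac{\Gamma_2}{\sqrt{ns}}\lesssim S\sqrt{\frac ns}+W\sqrt n .
$$
As $n\lesssim k$, this is (2). The two failure probabilities sum to at most $\delta$. ∎
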